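\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diverg}{div}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\MFG}{MFG}
\DeclareMathOperator{\OCP}{OCP}
\DeclareMathOperator{\Adm}{Adm}
\DeclareMathOperator{\Opt}{Opt}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\R}{\mathbb R}
\newcommand{\nor}{\mathbf n}
\newcommand{\ngrad}{\widehat{\nabla\varphi}}

\title{\LARGE \bf
A short proof that equilibria of minimal-time mean field games with state constraints solve the MFG system
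}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\newlist{hypotheses}{enumerate}{1}
\setlist[enumerate, 1]{label={\textup{(\alph*)}}, leftmargin=*}
\setlist[hypotheses]{label={\textup{(H\arabic*)}}, leftmargin=*}

\maketitle

\begin{abstract}
This paper concerns a mean field game whose agents are confined to a bounded domain and try to reach a target as early as possible, under a speed limit that depends on the crowd. Sadeghi Arjmand and Mazanti showed that the optimal directions of an agent are the directions of maximal descent of the value function, and deduced that every equilibrium solves the mean field game system. Their proof penalizes the state constraint and applies a nonsmooth maximum principle. We derive both results from one elementary inequality for the earliest arrival time, using neither of these tools. We assume that the domain is connected with a $C^{1,\alpha}$ boundary, $0 < \alpha \leq 1$, and that the speed limit is continuous, lies between two positive constants, and is uniformly Lipschitz continuous in space. The original setting is contained in the case $\alpha = 1$.
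\end{abstract}

\section{Introduction}

Mean field games (MFGs), which originate in the works of Lasry and Lions \cite{LasryLions} and of Huang, Malham\'e, and Caines \cite{HuangMalhameCaines}, describe a continuum of agents, each of whom optimizes against the distribution of the others. When an equilibrium is obtained as a measure on trajectories, a basic question is whether it also solves the MFG system, which couples a continuity equation with a Hamilton--Jacobi equation. To answer it, one must recover the velocity of the agents from the value function.

We address this question for the crowd motion model of Mazanti and Santambrogio \cite{MS}, in which agents minimize their travel time to a target and congestion limits their speed. The MFG system was derived in \cite{MS} from the semiconcavity of the value function, when the target is the entire boundary of the domain. Walls may destroy semiconcavity with a linear modulus (for other MFGs with state constraints, see \cite{CCC}). Sadeghi Arjmand and Mazanti treated arbitrary closed targets in $C^{1,1}$ domains in \cite{SM}, for Lipschitz continuous speed limits. They identified the optimal directions with the directions of maximal descent of the value function \cite[Theorem~3.6]{SM} and obtained the MFG system \cite[Theorem~4.1]{SM}.

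Several arguments are only sketched in \cite{SM}. The one complete proof we know of is in the extended version \cite{SMlong}, where the speed limit is merely continuous in time, and it takes about twenty-five pages after the preliminaries. It replaces the constraint by a penalization in the manner of \cite{CCaC}, applies a nonsmooth Pontryagin Maximum Principle, and studies the costate to show that the penalization is exact. It then adapts to the constrained problem a corner-cutting construction from \cite{SMmulti}, which involves several auxiliary trajectories.

Our proof builds its competitor only once, in Lemma~\ref{LemKey}: an agent can go from $x$ to $y$ at full speed along a curve in the domain that is barely longer than $\abs{y - x}$. This gives an inequality between the earliest arrival times at any two points of space-time. The regularity of optimal trajectories, the boundary condition of the Hamilton--Jacobi equation, and the characterization of optimal controls are each obtained by a choice of these two points. There is no penalized problem, no costate, and no generalized gradient. The tools are Gr\"onwall's inequality, the Arzel\`a--Ascoli theorem, and the parallelogram law.

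Several of the ideas have earlier sources. Comparing an arc with its chord is a known way to prove regularity for geodesics of H\"older metrics \cite{LytchakYaman}. Cannarsa and Cardaliaguet \cite[Theorem~4.1]{CC} use it for minimal-time trajectories without state constraints, and this is the work closest to our Proposition~\ref{PropRegularity}; see also \cite{SuBurger, CLM} for such regularity with time-dependent speeds. The plan of cutting a corner and passing to the limit in Theorem~\ref{ThmUW}\ref{UW-equal} is that of \cite[Theorem~4.14]{SMmulti}, and the arguments for Theorem~\ref{ThmUW}\ref{UW-unique} and for the continuity of the normalized gradient go back to \cite{MS}. Our contribution is the reduction of the whole constrained problem to one inequality.

The main results are Theorem~\ref{ThmUW}, Corollary~\ref{CoroNormalized}, and Theorem~\ref{ThmMFG}. They are proved for the speed limits of \cite{SMlong} and for bounded connected $C^{1,\alpha}$ domains, $0 < \alpha \leq 1$, so they contain the main results of \cite{SM}. Three points left implicit in the statements of \cite{SM} are made explicit here. Definition~\ref{DefUW} says what maximal descent means at the boundary, the gradient formula is stated away from the target, and the boundary condition on the distribution of agents is stated for positive times. The last two restrictions are necessary (Remark~\ref{RemSharp}). We do not recover one intermediate result of \cite{SM}, the Lipschitz continuity of optimal controls when $\alpha = 1$. We prove H\"older continuity, which suffices for the main results.

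Section~\ref{SecModel} sets up the model and proves the standard facts that we need. Section~\ref{SecOCP} contains the inequality and its consequences for the control problem, and Section~\ref{SecMFG} derives the MFG system.

\smallskip

\noindent\emph{Notation.} We write $\R_+ = [0, +\infty)$ and $\R_+^* = (0, +\infty)$. The closed unit ball and the unit sphere of the Euclidean space $\R^d$ are $B_1$ and $\mathbb S^{d-1}$, and $\abs{J}$ is the length of an interval $J$. The space $\mathcal P(X)$ of Borel probability measures on $X$ carries the weak topology, and $C(\R_+, \bar\Omega)$ that of locally uniform convergence. We set $e_t(\gamma) = \gamma(t)$ and write ${e_t}_\# Q$ for the image of a measure $Q$ under $e_t$. Differentiability and local extrema of functions on $\R_+ \times \bar\Omega$ are understood relative to this set. The constant $C$ may change from line to line and depends only on $\Omega$ and on the constants in the hypotheses.

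\section{The MFG model and preliminary results}
\label{SecModel}

The agents move in the closure of a bounded open set $\Omega \subset \R^d$, and their target is a nonempty closed set $\Gamma \subset \bar\Omega$. Our first hypothesis is a quantitative form of connectedness.

\begin{hypotheses}[series=hyp]
\item\label{HGeo} For some $D > 0$, any two points $x, y \in \bar\Omega$ are joined in $\bar\Omega$ by a curve of length at most $D\abs{y - x}$.
\end{hypotheses}

\subsection{The optimal control problem of an agent}

The speed limit $k: \R_+ \times \bar\Omega \to \R_+$ is assumed to satisfy the following.

\begin{hypotheses}[resume=hyp]
\item\label{Hk} The function $k$ is continuous, takes values in an interval $[K_{\min}, K_{\max}] \subset \R_+^*$, and is $L$-Lipschitz continuous in its second variable.
\end{hypotheses}

The set $\Adm(k)$ of \emph{admissible trajectories} consists of the Lipschitz curves $\gamma: \R_+ \to \bar\Omega$ such that $\dot\gamma(t) = k(t, \gamma(t)) u(t)$ a.e.\ for a measurable \emph{control} $u: \R_+ \to B_1$. Equivalently,
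\begin{equation}
\label{EqAdm}
\abs{\gamma(t) - \gamma(s)} \leq \int_s^t k(\theta, \gamma(\theta))\, d\theta \quad \text{for all } s \leq t.
\end{equation}
The problem $\OCP(k)$ is to reach $\Gamma$ as early as possible. The \emph{earliest arrival time} $T(t_0, x_0)$ is the infimum of the times $t \geq t_0$ for which some $\gamma \in \Adm(k)$ satisfies $\gamma(t_0) = x_0$ and $\gamma(t) \in \Gamma$. The \emph{value function} is
\[
\varphi(t_0, x_0) = T(t_0, x_0) - t_0,
\]
and it vanishes exactly when $x_0 \in \Gamma$. A trajectory $\gamma \in \Adm(k)$ is \emph{optimal}, written $\gamma \in \Opt(k, t_0, x_0)$, if it equals $x_0$ on $[0, t_0]$ and rests at a point of $\Gamma$ from time $T(t_0, x_0)$ on.

It is convenient to separate the route of an agent from its timing. A \emph{path} is a $1$-Lipschitz map $\sigma: \R_+ \to \bar\Omega$. A curve of finite length becomes a path when it is parametrized by arc length and then kept constant. To \emph{run $\sigma$ from time $s$} is to follow $\gamma = \sigma \circ r$, where
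\begin{equation}
\label{EqRun}
\dot r(t) = k(t, \sigma(r(t))), \qquad r(s) = 0.
\end{equation}
By \ref{Hk}, this equation has a unique solution, which is an increasing $C^1$ bijection from $[s, +\infty)$ onto $\R_+$, and $\gamma$ satisfies \eqref{EqAdm}. Conversely, every $\gamma \in \Adm(k)$ has this form on $[s, +\infty)$: take $r(t) = \int_s^t k(\theta, \gamma(\theta))\, d\theta$ and $\sigma = \gamma \circ r^{-1}$.

The next facts are known; see \cite[Section~4]{MS}, \cite[Proposition~3.9]{DM}, and \cite[Section~3]{SMlong}. We prove them to keep the paper self-contained.

\begin{proposition}
\label{PropBasic}
Assume \ref{HGeo} and \ref{Hk}.
\begin{enumerate}
\item\label{Basic-exist} The function $\varphi$ is bounded, $\Adm(k)$ is compact, and every set $\Opt(k, t_0, x_0)$ is nonempty.
\item\label{Basic-DPP} If $\gamma \in \Adm(k)$, then $t \mapsto T(t, \gamma(t))$ is nondecreasing. If $\gamma \in \Opt(k, t_0, x_0)$, it is constant on $[t_0, T(t_0, x_0)]$.
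\item\label{Basic-delay} There is $M_0 \geq 1$ such that, for $x \in \bar\Omega$ and $0 \leq s < t$,
\[
\frac{1}{M_0} \leq \frac{T(t, x) - T(s, x)}{t - s} \leq M_0.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Running a curve given by \ref{HGeo} shows that $\varphi \leq D \diam(\Omega) / K_{\min}$. Admissible trajectories are $K_{\max}$-Lipschitz and \eqref{EqAdm} passes to locally uniform limits, so $\Adm(k)$ is compact by the Arzel\`a--Ascoli theorem. As $\Gamma$ is closed, the infimum defining $T$ is attained, which gives \ref{Basic-exist}.

For $s \leq t$, following $\gamma$ on $[s, t]$ and an optimal trajectory afterwards gives $T(s, \gamma(s)) \leq T(t, \gamma(t))$. If $\gamma$ is optimal, this monotone function equals $T(t_0, x_0)$ at both ends of $[t_0, T(t_0, x_0)]$. This proves \ref{Basic-DPP}.

For \ref{Basic-delay}, put $\ell_0 = K_{\max} \sup\varphi$ and take a path $\sigma$ and a number $\ell \in [0, \ell_0]$ with $\sigma(0) = x$ and $\sigma(\ell) \in \Gamma$. Run $\sigma$ from the times $s$ and $t$, call $r_1$ and $r_2$ the respective solutions of \eqref{EqRun}, and define $s', t'$ by $r_1(s') = r_2(t') = \ell$. The gap $g = r_1 - r_2$ satisfies $\abs{\dot g} \leq L \abs{g}$ on $[t, t']$, and
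\[
g(t) = r_1(t) - r_1(s) > 0, \qquad g(t') = r_1(t') - r_1(s').
\]
By Gr\"onwall's inequality, $g(t')/g(t) \in [1/E, E]$ with $E = e^{L \ell_0 / K_{\min}}$. Since $\dot r_1 \in [K_{\min}, K_{\max}]$, we get
\[
s' + (t - s)/M_0 \leq t' \leq s' + M_0 (t - s)
\]
with $M_0 = E K_{\max} / K_{\min}$. Finally, $T(s, x)$ and $T(t, x)$ are the infima of $s'$ and $t'$ over all such pairs $(\sigma, \ell)$.
\end{proof}

\subsection{Lagrangian equilibria}

The game $\MFG(K, m_0)$ is specified by an initial distribution $m_0 \in \mathcal P(\bar\Omega)$ and a function $K: \mathcal P(\bar\Omega) \times \bar\Omega \to \R_+$. The number $K(\mu, x)$ is the speed limit at $x$ when the crowd has distribution $\mu$.

\begin{definition}
An \emph{equilibrium} of $\MFG(K, m_0)$ is a measure $Q \in \mathcal P(C(\R_+, \bar\Omega))$ with ${e_0}_\# Q = m_0$ such that, for the speed limit $k(t, x) = K({e_t}_\# Q, x)$, one has $\gamma \in \Opt(k, 0, \gamma(0))$ for $Q$-a.e.\ $\gamma$.
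\end{definition}

The hypothesis on $K$ mirrors \ref{Hk}.

\begin{hypotheses}[resume=hyp]
\item\label{HK} The function $K$ is continuous, takes values in an interval $[K_{\min}, K_{\max}] \subset \R_+^*$, and is $L$-Lipschitz continuous in its second variable.
\end{hypotheses}

For the existence of equilibria, which is not used below, see \cite{MS, Mnote}.

\section{Analysis of the optimal control problem}
\label{SecOCP}

From here on the boundary is required to be regular.

\begin{hypotheses}[resume=hyp]
\item\label{HBdry} There is $\alpha \in (0, 1]$ such that, near each point of $\partial\Omega$ and in suitable orthonormal coordinates $z = (z', z_d)$, one has $\Omega = \{z_d > f(z')\}$ with $f$ of class $C^{1,\alpha}$.
\end{hypotheses}

Under \ref{HBdry}, hypothesis \ref{HGeo} just says that $\Omega$ is connected. Let $\nor$ be the outward unit normal. The tangent cone $\Tan(x)$ is the set of $v \in \R^d$ such that $x + hv$ is at distance $o(h)$ from $\bar\Omega$ as $h \to 0^+$. It equals $\R^d$ if $x \in \Omega$ and $\{v \mid v \cdot \nor(x) \leq 0\}$ if $x \in \partial\Omega$.

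\subsection{An inequality for the arrival time and its consequences}

The following lemma compares the distance that an agent can cover between two times with the distance between two points. A surplus forces $T$ to increase proportionally, and a deficit allows it to decrease at most proportionally.

\begin{lemma}
\label{LemKey}
Assume \ref{HGeo}, \ref{Hk}, and \ref{HBdry}. There are $C_0 > 0$ and $M \geq 1$ such that, with $\psi(z) = \min(z/M, Mz)$, all $s, t \in \R_+$ (in either order) and $x, y \in \bar\Omega$ satisfy
\begin{multline}
\label{EqKey}
T(t, y) - T(s, x) \\
\geq \psi\left(\int_s^t k(\theta, x)\, d\theta - \abs{y - x} - C_0 \abs{y - x}^{1 + \alpha}\right).
\end{multline}
In particular, $T$ and $\varphi$ are Lipschitz continuous.
\end{lemma}

We will use that $\psi$ is strictly increasing, Lipschitz continuous, and positively homogeneous.

\begin{proof}
We first join $x$ to $y$ in $\bar\Omega$ by a curve of length
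\begin{equation}
\label{EqShort}
\ell \leq \abs{y - x} + C \abs{y - x}^{1 + \alpha}.
\end{equation}
By \ref{HGeo}, only small values of $\abs{y - x}$ matter, and we may suppose that the segment $[x, y]$ leaves $\bar\Omega$. Then $x$ and $y$ lie well inside one of finitely many charts in which $\bar\Omega = \{\rho \geq 0\}$, where $\rho(z) = z_d - f(z')$. For $\lambda \in [0, 1]$, put $z(\lambda) = x + \lambda(y - x)$ and
\[
\beta(\lambda) = (1 - \lambda)\rho(x) + \lambda\rho(y) - \rho(z(\lambda)).
\]
Since $\beta(0) = \beta(1) = 0$, the derivative $\beta'$ has a zero, and the H\"older continuity of $\nabla\rho$ gives $\abs{\beta'} \leq C\abs{y - x}^{1 + \alpha}$. Hence the curve $\lambda \mapsto z(\lambda) + (0, \beta(\lambda))$ joins $x$ to $y$, satisfies \eqref{EqShort}, and stays in the chart. Along it, $\rho$ equals $(1 - \lambda)\rho(x) + \lambda\rho(y) \geq 0$, so it lies in $\bar\Omega$.

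Now run a curve satisfying \eqref{EqShort} from time $s$. It ends at $y$ at a time $s' \leq s + \ell/K_{\min}$ and stays within distance $\ell$ of $x$. Since $\Omega$ is bounded,
\[
\int_s^{s'} k(\theta, x)\, d\theta \leq \ell + \frac{L\ell^2}{K_{\min}} \leq \abs{y - x} + C_0 \abs{y - x}^{1 + \alpha}.
\]
Take $M = M_0 \max(K_{\max}, 1/K_{\min})$. Whatever the sign of $t - s'$, Proposition~\ref{PropBasic}\ref{Basic-DPP} and \ref{Basic-delay} give
\begin{align*}
T(t, y) - T(s, x) & \geq T(t, y) - T(s', y) \\
& \geq \psi\left(\int_{s'}^t k(\theta, x)\, d\theta\right),
\end{align*}
and \eqref{EqKey} follows. Its right-hand side is at least $-C(\abs{t - s} + \abs{y - x})$, and exchanging the two points gives the Lipschitz bound.
\end{proof}

We record the first-order form of \eqref{EqKey}. Extend $\varphi$, and with it $T$, to a Lipschitz function on $\R_+ \times \R^d$. Given $(t_0, x_0) \in \R_+ \times \bar\Omega$, write $\kappa = k(t_0, x_0)$ and, for $h > 0$ and $(a, v) \in \R_+ \times \Tan(x_0)$, set
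\[
\Delta_h(a, v) = \frac{T(t_0 + ha, x_0 + h\kappa v) - T(t_0, x_0)}{h\kappa}.
\]
Replacing $x_0 + h\kappa v$ by a nearest point of $\bar\Omega$ changes this quotient by $o(1)$ as $h \to 0^+$, so its limiting behavior does not depend on the extension. Applying \eqref{EqKey} to two such points and dividing by $h\kappa$, we obtain
\begin{equation}
\label{EqFirstOrder}
\Delta_h(b, w) - \Delta_h(a, v) \geq \psi(b - a - \abs{w - v}) + o(1)
\end{equation}
for all $(a, v), (b, w) \in \R_+ \times \Tan(x_0)$.

Our first choice of points in \eqref{EqKey} is two points of the same optimal trajectory.

\begin{proposition}
\label{PropRegularity}
Assume \ref{HGeo}, \ref{Hk}, and \ref{HBdry}, and let $\gamma \in \Opt(k, t_0, x_0)$ with $x_0 \notin \Gamma$. On $[t_0, T(t_0, x_0)]$, the trajectory $\gamma$ is $C^1$ and its control $u(t) = \dot\gamma(t)/k(t, \gamma(t))$ satisfies
\[
\abs{u(t)} = 1, \qquad \abs{u(t) - u(s)} \leq C\abs{t - s}^{\alpha/2}.
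\]
\end{proposition}

\begin{proof}
Write $\gamma = \sigma \circ r$ as a path run from $t_0$, and let $\ell = r(T(t_0, x_0)) \leq K_{\max} \sup\varphi$. For $J = [a, b] \subset [0, \ell]$ with $a < b$, put
\[
v_J = \frac{\sigma(b) - \sigma(a)}{b - a} \in B_1.
\]
Let $a = r(s)$, $b = r(t)$, $x = \sigma(a)$, and $y = \sigma(b)$. Then $T(s, x) = T(t, y)$, so the argument of $\psi$ in \eqref{EqKey} is nonpositive. Since $\int_s^t k(\theta, x)\, d\theta \geq \abs{J} - L\abs{J}^2/K_{\min}$ and $\abs{y - x} \leq \abs{J}$, this gives
\begin{equation}
\label{EqChord}
1 - \abs{v_J} \leq C\abs{J}^\alpha.
\end{equation}
If $J_1$ and $J_2$ are the two halves of $J$, then $v_J$ is the midpoint of $v_{J_1}, v_{J_2} \in B_1$, and the parallelogram law yields
\[
\abs{v_{J_i} - v_J}^2 \leq 1 - \abs{v_J}^2 \leq C\abs{J}^\alpha, \qquad i = 1, 2.
\]
Let $c \in J$ be a point where $\sigma$ is differentiable. Bisect $J$ repeatedly, always keeping a half that contains $c$. The corresponding quotients tend to $\sigma'(c)$, and summing a geometric series gives $\abs{\sigma'(c) - v_J} \leq C\abs{J}^{\alpha/2}$. Thus $\abs{\sigma'(b) - \sigma'(a)} \leq C(b - a)^{\alpha/2}$ whenever both derivatives exist. Being Lipschitz continuous, $\sigma$ is the integral of its derivative, so it is $C^{1,\alpha/2}$ on $[0, \ell]$, and $\abs{\sigma'} = 1$ by \eqref{EqChord}. The statement follows because $u = \sigma' \circ r$ and $r$ is $C^1$ with $0 < \dot r \leq K_{\max}$.
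\end{proof}

We call $u_0 = u(t_0)$ the \emph{initial direction} of $\gamma$. By integration, for $0 \leq h \leq \varphi(t_0, x_0)$,
\begin{equation}
\label{EqTaylor}
\abs[\bigg]{\gamma(t_0 + h) - x_0 - u_0 \int_{t_0}^{t_0 + h} k(\theta, \gamma(\theta))\, d\theta} \leq C h^{1 + \frac{\alpha}{2}}.
\end{equation}
In particular, $\gamma(t_0 + h) = x_0 + h\kappa u_0 + o(h)$. As $\gamma$ stays in $\bar\Omega$ and $T$ is constant along it until its arrival,
\begin{equation}
\label{EqFlat}
u_0 \in \Tan(x_0), \quad \lim_{h \to 0^+} \Delta_h(\lambda, \lambda u_0) = 0 \ \text{ for all } \lambda > 0.
\end{equation}

\subsection{The Hamilton--Jacobi equation and its boundary condition}

The next proposition states the viscosity properties of $\varphi$ in the sense used in \cite{SM}. To get the boundary condition, we compare a point just inside the wall with a point much farther along an optimal trajectory. A comparison of this kind is used to prove interior semiconcavity in \cite[Section~5]{CC}.

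\begin{proposition}
\label{PropHJ}
Assume \ref{HGeo}, \ref{Hk}, and \ref{HBdry}. Let $\xi$ be differentiable at $(t_0, x_0) \in \R_+ \times (\bar\Omega \setminus \Gamma)$ and put $H = -\partial_t\xi + k\abs{\nabla\xi} - 1$, evaluated at $(t_0, x_0)$.
\begin{enumerate}
\item\label{HJ-sub} If $x_0 \in \Omega$ and $\varphi - \xi$ has a local maximum at $(t_0, x_0)$, then $H \leq 0$.
\item\label{HJ-super} If $\varphi - \xi$ has a local minimum at $(t_0, x_0)$, then $H \geq 0$. If moreover $x_0 \in \partial\Omega$, then $\nabla\xi(t_0, x_0) \cdot \nor(x_0) \geq 0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the linear form
\begin{equation}
\label{EqLambda}
\Lambda_\xi(a, v) = \frac{1 + \partial_t\xi(t_0, x_0)}{\kappa}\, a + \nabla\xi(t_0, x_0) \cdot v,
\end{equation}
for which $H = -\kappa \min_{\abs{v} = 1} \Lambda_\xi(1, v)$. On $\R_+ \times \Tan(x_0)$, we have $\Lambda_\xi \geq \Delta_h + o(1)$ in case \ref{HJ-sub} and $\Lambda_\xi \leq \Delta_h + o(1)$ in case \ref{HJ-super}.

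In case \ref{HJ-sub}, inequality \eqref{EqFirstOrder} from $(0, 0)$ to $(1, v)$ gives $\Lambda_\xi(1, v) \geq 0$ for every unit vector $v$, so $H \leq 0$.

In case \ref{HJ-super}, let $u_0$ be the initial direction of some $\gamma \in \Opt(k, t_0, x_0)$. By \eqref{EqFlat}, $\Lambda_\xi(1, u_0) \leq 0$, so $H \geq 0$. If $x_0 \in \partial\Omega$, then $u_0 \cdot \nor \leq 0$, and hence $\abs{\lambda u_0 + \nor} \leq \sqrt{\lambda^2 + 1}$ for $\lambda > 0$. Inequality \eqref{EqFirstOrder} from $(0, -\nor)$ to $(\lambda, \lambda u_0)$, together with \eqref{EqFlat}, gives
\[
\nabla\xi \cdot \nor = -\Lambda_\xi(0, -\nor) \geq \psi\bigl(\lambda - \sqrt{\lambda^2 + 1}\bigr).
\]
The right-hand side tends to $0$ as $\lambda \to +\infty$.
\end{proof}

\subsection{Optimal controls as directions of maximal descent}

The two sets to be compared are those of \cite{SM, SMmulti}.

\begin{definition}
\label{DefUW}
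Assume \ref{HGeo}, \ref{Hk}, and \ref{HBdry}, and let $(t_0, x_0) \in \R_+ \times \bar\Omega$.
\begin{enumerate}
\item The set $\mathcal U(t_0, x_0)$ of \emph{optimal directions} consists of the initial directions of the trajectories in $\Opt(k, t_0, x_0)$. It is empty if $x_0 \in \Gamma$, where the agent does not move.
\item The set $\mathcal W(t_0, x_0)$ of \emph{directions of maximal descent} consists of the $w \in \mathbb S^{d-1} \cap \Tan(x_0)$ such that
\begin{equation}
\label{EqW}
\lim_{h \to 0^+} \frac{\varphi(t_0 + h, x_0 + h\kappa w) - \varphi(t_0, x_0)}{h} = -1,
\end{equation}
that is, such that $\Delta_h(1, w) \to 0$.
\end{enumerate}
\end{definition}

In \cite{SM}, condition \eqref{EqW} is written for all unit vectors, although $x_0 + h\kappa w$ may lie outside $\bar\Omega$ when $x_0 \in \partial\Omega$. Our definition agrees with that one whenever these points lie in $\bar\Omega$ for small $h$. It also gives \eqref{EqW} a meaning for all tangent directions, which is needed because optimal trajectories may slide along the wall.

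\begin{lemma}
\label{LemClosed}
Assume \ref{HGeo}, \ref{Hk}, and \ref{HBdry}. If $u_j \in \mathcal U(t_j, x_j)$ for $j \geq 1$ and $(t_j, x_j, u_j) \to (t_0, x_0, w)$ with $x_0 \notin \Gamma$, then $w \in \mathcal U(t_0, x_0)$.
\end{lemma}

\begin{proof}
Let $\gamma_j \in \Opt(k, t_j, x_j)$ have initial direction $u_j$. A subsequence converges to some $\gamma \in \Adm(k)$, and $\gamma \in \Opt(k, t_0, x_0)$ because $T$ is continuous and $\Gamma$ is closed. For $0 < h < \varphi(t_0, x_0)$, estimate \eqref{EqTaylor} for $\gamma_j$ passes to the limit. Hence $\gamma(t_0 + h) = x_0 + h\kappa w + o(h)$, so $w$ is the initial direction of $\gamma$.
\end{proof}

\begin{theorem}
\label{ThmUW}
Assume \ref{HGeo}, \ref{Hk}, and \ref{HBdry}, and let $(t_0, x_0) \in \R_+ \times \bar\Omega$.
\begin{enumerate}
\item\label{UW-diff} If $x_0 \notin \Gamma$ and $\varphi$ is differentiable at $(t_0, x_0)$, then $\nabla\varphi(t_0, x_0) \neq 0$ and the only element of $\mathcal W(t_0, x_0)$ is $-\nabla\varphi(t_0, x_0)/\abs{\nabla\varphi(t_0, x_0)}$.
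\item\label{UW-unique} If $\gamma \in \Opt(k, t_0, x_0)$ has control $u$ and $t_0 < t < t_0 + \varphi(t_0, x_0)$, then $\mathcal U(t, \gamma(t)) = \{u(t)\}$.
\item\label{UW-equal} The sets $\mathcal U(t_0, x_0)$ and $\mathcal W(t_0, x_0)$ coincide.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with \ref{UW-equal}. If $x_0 \in \Gamma$, then $\varphi \geq 0 = \varphi(t_0, x_0)$ on $\R_+ \times \bar\Omega$, so both sets are empty. Let $x_0 \notin \Gamma$. The inclusion $\mathcal U(t_0, x_0) \subset \mathcal W(t_0, x_0)$ is \eqref{EqFlat} with $\lambda = 1$.

Conversely, let $w \in \mathcal W(t_0, x_0)$ and choose $x_h \in \bar\Omega$ with $x_h = x_0 + h\kappa w + o(h)$. For small $h$ we have $\varphi(t_0 + h, x_h) > h$. Take $\gamma_h \in \Opt(k, t_0 + h, x_h)$, call $u_h$ its initial direction, and put $y_h = \gamma_h(t_0 + 2h)$. By \eqref{EqTaylor}, whose constant does not depend on the trajectory,
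\[
y_h = x_0 + h\kappa(w + u_h) + o(h).
\]
By Proposition~\ref{PropBasic}\ref{Basic-DPP} and \eqref{EqW},
\[
T(t_0 + 2h, y_h) = T(t_0 + h, x_h) = T(t_0, x_0) + o(h).
\]
Inequality \eqref{EqKey} from $(t_0, x_0)$ to $(t_0 + 2h, y_h)$, divided by $h\kappa$, therefore reads
\[
\psi(2 - \abs{w + u_h}) \leq o(1).
\]
As $w$ and $u_h$ are unit vectors, $\abs{w + u_h} \to 2$ and $\abs{w - u_h}^2 = 4 - \abs{w + u_h}^2 \to 0$. Lemma~\ref{LemClosed} gives $w \in \mathcal U(t_0, x_0)$.

For \ref{UW-unique}, note that $\gamma(t) \notin \Gamma$ and take any $\tilde\gamma$ in the nonempty set $\Opt(k, t, \gamma(t))$. The trajectory that follows $\gamma$ until time $t$ and $\tilde\gamma$ afterwards arrives at time $T(t, \gamma(t)) = T(t_0, x_0)$, so it belongs to $\Opt(k, t_0, x_0)$. By Proposition~\ref{PropRegularity} it is differentiable at $t$, and so the initial direction of $\tilde\gamma$ is $u(t)$.

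For \ref{UW-diff}, the quotients $\Delta_h$ converge to the linear form $\Lambda_\varphi$ of \eqref{EqLambda}. Every element of $\R \times \R^d$ is a difference of two elements of $\R_+ \times \Tan(x_0)$, so \eqref{EqFirstOrder} gives $\Lambda_\varphi(1, v) \geq \psi(1 - \abs{v})$ for all $v \in \R^d$. Thus the affine function $\Lambda_\varphi(1, \cdot)$ is nonnegative on $B_1$ and positive at $0$. It vanishes on $\mathcal W(t_0, x_0)$, which is nonempty by \ref{UW-equal}. Its gradient $\nabla\varphi(t_0, x_0)$ is therefore nonzero, and every $w \in \mathcal W(t_0, x_0)$ equals its unique minimizer on $B_1$, namely $-\nabla\varphi(t_0, x_0)/\abs{\nabla\varphi(t_0, x_0)}$.
\end{proof}

Assertion \ref{UW-diff} explains the terminology of the next definition.

\begin{definition}
Let $\mathcal D \subset \R_+ \times (\bar\Omega \setminus \Gamma)$ be the set of points at which $\mathcal W$ is a singleton. The \emph{normalized gradient} $\ngrad: \mathcal D \to \mathbb S^{d-1}$ is defined by $\mathcal W(t, x) = \{-\ngrad(t, x)\}$.
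\end{definition}

\begin{corollary}
\label{CoroNormalized}
Assume \ref{HGeo}, \ref{Hk}, and \ref{HBdry}. If $\gamma \in \Opt(k, t_0, x_0)$ and $t_0 < t < t_0 + \varphi(t_0, x_0)$, then $(t, \gamma(t)) \in \mathcal D$ and
\begin{equation}
\label{EqFeedback}
\dot\gamma(t) = -k(t, \gamma(t))\, \ngrad(t, \gamma(t)).
\end{equation}
Moreover, $\mathcal D$ is a Borel set and $\ngrad$ is continuous on $\mathcal D$.
\end{corollary}

\begin{proof}
The first assertion combines Theorem~\ref{ThmUW}\ref{UW-unique} and \ref{UW-equal}. Over $\R_+ \times (\bar\Omega \setminus \Gamma)$, the map $\mathcal W = \mathcal U$ has nonempty values in the compact set $\mathbb S^{d-1}$, and its graph is closed by Lemma~\ref{LemClosed}. This gives the continuity of $\ngrad$. It also shows that the sets $\{\diam\mathcal W \geq 1/j\}$, $j \geq 1$, are closed in $\R_+ \times (\bar\Omega \setminus \Gamma)$, and $\mathcal D$ is the complement of their union.
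\end{proof}

\section{Derivation of the MFG system}
\label{SecMFG}

It remains to average \eqref{EqFeedback} over the agents.

\begin{theorem}
\label{ThmMFG}
Assume \ref{HGeo}, \ref{HK}, and \ref{HBdry}. Given an equilibrium $Q$ of $\MFG(K, m_0)$, set $m_t = {e_t}_\# Q$ and $k(t, x) = K(m_t, x)$, and let $\varphi$ be the value function of $\OCP(k)$. Then, for every $t > 0$, $\ngrad(t, \cdot)$ is defined $m_t$-a.e.\ in $\bar\Omega \setminus \Gamma$, and
\[
\left\{
\begin{aligned}
& \partial_t m_t - \diverg\bigl(m_t\, k\, \ngrad\bigr) = 0 & & \text{in } \R_+^* \times (\bar\Omega \setminus \Gamma), \\
& {-\partial_t\varphi} + k\abs{\nabla\varphi} - 1 = 0 & & \text{in } \R_+ \times (\bar\Omega \setminus \Gamma), \\
& \varphi = 0 & & \text{on } \R_+ \times \Gamma, \\
& \nabla\varphi \cdot \nor \geq 0 & & \text{on } \R_+ \times (\partial\Omega \setminus \Gamma).
\end{aligned}
\right.
\]
The second and fourth lines hold in the viscosity sense of Proposition~\ref{PropHJ}. The first holds in the sense of distributions:
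\begin{equation}
\label{EqWeak}
\int_0^{+\infty} \!\! \int_{\bar\Omega \setminus \Gamma} \bigl(\partial_t\xi - k\, \ngrad \cdot \nabla\xi\bigr)\, dm_t\, dt = 0
\end{equation}
for every $\xi \in C_c^1(\R_+^* \times (\R^d \setminus \Gamma))$, whether or not $\xi$ vanishes on $\partial\Omega$. Finally, $t \mapsto m_t$ is continuous with initial value $m_0$, and for every $t > 0$ the measure $m_t$ gives no mass to
\[
\partial\Omega_t^- = \{x \in \partial\Omega \mid (t, x) \in \mathcal D,\ \ngrad(t, x) \cdot \nor(x) > 0\}.
\]
\end{theorem}

\begin{proof}
The curve $t \mapsto m_t$ starts at $m_0$ by definition and is continuous by dominated convergence. Hence $k$ satisfies \ref{Hk}, and the last three lines of the system follow from Proposition~\ref{PropHJ} and the definition of $\varphi$.

Let $\gamma \in \Opt(k, 0, \gamma(0))$, as is the case for $Q$-a.e.\ $\gamma$, and put $t^* = \varphi(0, \gamma(0))$. Then $\gamma(t) \notin \Gamma$ if and only if $t < t^*$. By Corollary~\ref{CoroNormalized}, $(t, \gamma(t)) \in \mathcal D$ and \eqref{EqFeedback} holds whenever $t > 0$ and $\gamma(t) \notin \Gamma$. In particular, $\ngrad(t, \cdot)$ is defined $m_t$-a.e.\ outside $\Gamma$. Since $\xi(t, \gamma(t))$ vanishes at $t = 0$ and at $t = t^*$, the chain rule gives
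\[
\int_0^{t^*} \bigl(\partial_t\xi - k\, \ngrad \cdot \nabla\xi\bigr)(t, \gamma(t))\, dt = 0.
\]
The function in parentheses, extended by $0$ outside $\mathcal D$, is bounded, Borel, and compactly supported. Integrating with respect to $Q$ and using Fubini's theorem, we obtain \eqref{EqWeak}.

Finally, suppose that $t > 0$ and $\gamma(t) \in \partial\Omega \setminus \Gamma$. The curve $\gamma$ is differentiable at $t$ and lies in $\bar\Omega$ both before and after $t$, so $\pm\dot\gamma(t) \in \Tan(\gamma(t))$. By \eqref{EqFeedback}, $\ngrad(t, \gamma(t)) \cdot \nor(\gamma(t)) = 0$. Hence $m_t(\partial\Omega_t^-) = 0$.
\end{proof}

\begin{remark}
\label{RemSharp}
The conditions $x_0 \notin \Gamma$ in Theorem~\ref{ThmUW}\ref{UW-diff} and $t > 0$ in the last assertion of Theorem~\ref{ThmMFG} are not written in \cite{SM}, but neither can be removed. Take $\Omega = (0, 1)$, $\Gamma = \{0\}$, $K \equiv 1$, and $m_0 = \delta_1$. Then $\varphi(t, x) = x$ is differentiable everywhere, while $\mathcal W(t, 0) = \varnothing$. Also $\ngrad(0, 1) = \nor(1) = 1$, so that $m_0(\partial\Omega_0^-) = 1$.
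\end{remark}

\end{document}
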